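\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Critical Cooperation Rate of Gaussian Diamond Networks with Fast Digital Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperation facilitator (CF) observes the signals received by the relays of a diamond network and sends the relays a message of rate $C_{CF}$. This work asks how large $C_{CF}$ must be for finite relay links to perform as well as infinite ones. We consider $N\ge2$ relays that hear a scalar transmitter in independent Gaussian noise, at fixed positive signal-to-noise ratios, and reach the decoder over separate digital links. Let $\Gamma$ be the leading term of the rate that compress-forward loses relative to infinite links. As the rate of the slowest link grows, we show that the capacity falls short of its infinite-link value by $(\Gamma-2\sqrt{\Gamma C_{CF}})^+ +o(\Gamma)$, uniformly in $C_{CF}$. The shortfall becomes exactly zero at a critical cooperation rate of $(1/4+o(1))\Gamma$. The main contribution is the converse, which holds for arbitrary codes. For the Gaussian relay channel of Cover's problem, whose critical link rate is infinite without a CF, the result determines that rate up to an additive error that vanishes as $C_{CF}\to0$.
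\end{abstract}

\section{Introduction}

A network designer who is short of a target rate can speed up the existing links, or can add a device that helps the existing nodes coordinate. Choosing between the two requires knowing what coordination is worth. Coding schemes show that it can be worth a great deal. A converse is needed to say how much of it must be bought.

The cooperation facilitator (CF) is a simple model of such a device. For many multiple-access channels, a CF raises the sum-capacity with infinite slope in its output rate $C_{CF}$~\cite{NEL}. Kosut, Effros, and Langberg~\cite{KEL} attached a CF to the relays of a diamond network. They gave an achievable rate for the relay channel with orthogonal receiver components, and used it to exhibit infinite slope for a modulo-sum channel. They did not bound the benefit from above.

A natural target for such a network is the capacity that it would have with infinite links from the relays to the decoder. Cover~\cite{Cover} asked which link rate attains this target in the relay channel. For Gaussian noise, Wu, Barnes, and \"Ozg\"ur~\cite{WBO} proved that no finite rate does. Other proofs, and solutions for discrete channels, appear in~\cite{BWO,EGN,Liu}, and the bounds have been extended to two-relay diamond networks~\cite{WOPS,GLL}. These converses do not allow for a CF. The cut-set bound does, but for fast links it equals the target, and so says nothing about the cooperation required.

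In this paper we find that requirement, to leading order, for Gaussian diamond networks with fast digital links. If compress-forward misses the target by $\Gamma$, then a CF of rate $C_{CF}\le\Gamma/4$ recovers $2\sqrt{\Gamma C_{CF}}$, up to $o(\Gamma)$, and no code recovers more. A CF whose rate is asymptotically a quarter of the missing rate therefore closes the gap. The fraction $1/4$ depends neither on the number of relays nor on their signal-to-noise ratios (SNRs). The scheme is an extension of that of~\cite{KEL}, so the converse shows that their way of using the CF is optimal to leading order in this regime.

Section~\ref{sec:setup} defines the network. Section~\ref{sec:results} states the capacity result, the two bounds behind it, and two examples. The bounds are proved in the appendices.

\section{Problem Setup}\label{sec:setup}

\emph{Notation}: Logarithms are natural, $x^+=\max\{x,0\}$, and $[x]=\{1,\ldots,\lfloor x\rfloor\}$. For $S\subseteq[N]$ we write $Y_S=(Y_j)_{j\in S}$, with $Y=Y_{[N]}$ and $Y_{-j}=Y_{[N]\setminus\{j\}}$, and similarly for other variables.

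Fix $N\ge2$ and SNRs $s_1,\ldots,s_N>0$. Relay $j$ receives
\be
Y_j^n=\sqrt{s_j}\,X^n+W_j^n,
\ee
where all noise samples are independent standard Gaussians, independent of $X^n$. It has a noiseless link of rate $C_j\in(0,\infty]$ to the decoder. As in~\cite{KEL}, a code for a message $M$, uniform on $[e^{nR}]$, consists of
\begin{itemize}
\item a codeword $X^n=f(M)$, subject to $\E|X^n|^2\le n$,
\item a CF message $K=f_{CF}(Y_1^n,\ldots,Y_N^n)\in[e^{nC_{CF}}]$,
\item relay messages $J_j=f_j(Y_j^n,K)\in[e^{nC_j}]$,
\item an estimate $\hat M=g(J_1,\ldots,J_N)$.
\end{itemize}
If $C_j=\infty$, then $J_j$ may take any finite number of values. By fine quantization, this is equivalent to giving $(Y_j^n,K)$ to the decoder. We assume that $C_{\min}=\min_jC_j$ is finite. The capacity $C(C_{CF})$ is the supremum of the rates at which $P(\hat M\ne M)$ can be made to vanish. Let
\be
s=\sum_js_j,\qquad A=1+s,\qquad A_S=1+\sum_{j\in S}s_j,\qquad C^*=\tfrac12\log A .
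\ee
Then $C(C_{CF})\le C^*$, and $C^*$ is the capacity when all links are infinite.

\emph{Main question:} How does $C(C_{CF})$ approach $C^*$, and what is the critical rate $C_{CF}^*=\inf\{C_{CF}:C(C_{CF})=C^*\}$?

\section{Capacity with Fast Digital Links}\label{sec:results}

\subsection{Main Result}

Call $\theta\in[0,\infty)^N$ \emph{feasible} if
\be\label{feasible}
\prod_{j\in S}\theta_j\ge\frac{A}{A_{S^c}}\prod_{j\in S}e^{-2C_j}\quad\text{for all nonempty }S\subseteq[N],
\ee
and define
\be\label{Gamma}
\Gamma=\min_{\theta\text{ feasible}}\ \frac1{2A}\sum_js_j\theta_j .
\ee
One may think of $\theta_j$ as the quantization noise of relay $j$. The singleton constraints, and the feasible choice $\theta_j=Ae^{-2C_{\min}}$, show that $\Gamma=\Theta(e^{-2C_{\min}})$. Throughout, constants $c$, implied constants, and the meaning of ``sufficiently large'' depend only on $(s_1,\ldots,s_N)$.

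\begin{theorem}\label{thm:main}
If $C_{\min}$ is sufficiently large, then for all $C_{CF}\ge0$,
\be\label{main}
C(C_{CF})=C^*-\Big(\Gamma-2\sqrt{\Gamma C_{CF}}\Big)^++O(\Gamma^{1+1/25}).
\ee
Moreover,
\be\label{critical}
C_{CF}^*=\Gamma/4+O(\Gamma^{1+1/25}).
\ee
\end{theorem}

\begin{IEEEproof}
Corollary~\ref{cor:gauss} below gives the lower bound in \eqref{main} and the upper bound in \eqref{critical}. Let $\gamma$ be the right-hand side of \eqref{converse} in Thm.~\ref{thm:converse}. If $\sqrt{C_{CF}}\le\gamma$, that theorem gives $C^*-C(C_{CF})\ge\gamma^2-2\gamma\sqrt{C_{CF}}$. Together with $C(C_{CF})\le C^*$, this proves the upper bound in \eqref{main}. If $C(C_{CF})=C^*$, it gives $2\sqrt{C_{CF}}\ge\gamma$, which completes \eqref{critical}.
\end{IEEEproof}

\begin{remark}
By \eqref{main}, the benefit $C(C_{CF})-C(0)$ is $(2+o(1))\sqrt{\Gamma C_{CF}}$ whenever $\Gamma\to0$ and $\Gamma^{1+2/25}\ll C_{CF}\le\Gamma/4$. The error term does not vanish as $C_{CF}\to0$ with the links held fixed, so the theorem does not decide whether $C'(0)=\infty$ for a fixed network. The exponent $1/25$ has not been optimized.
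\end{remark}

\subsection{Achievability}

The next result extends the compress-forward part of \cite[Thm.~1]{KEL} to $N$ relays.

\begin{theorem}\label{thm:ach}
Replace the Gaussian channel by a finite-alphabet memoryless channel $p(y|x)$, and let $C_{CF}<C_{\min}$. Rate $R$ is achievable if
\begin{align}
R&<I(X;Y),\label{ach1}\\
C_{CF}&>\sum_j\big[I(V_j;X,Y,V_{[j-1]})-I(V_j;Y_j)\big],\label{ach2}\\
R&<I(X;V_{S^c})+\sum_{j\in S}\big[C_j-C_{CF}-I(V_j;Y_j)+I(V_j;X)\big]\quad\text{for all }S\subseteq[N],\label{ach3}
\end{align}
for some $p(x)p(y|x)p(v_1,\ldots,v_N|x,y)$ with $I(V_j;Y_j)>0$ for all $j$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

In the Gaussian network, the CF uses this scheme to correlate each relay's quantization error with the part of $X$ that is left after linear estimation from all the received signals.

\begin{corollary}\label{cor:gauss}
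If $C_{\min}$ is sufficiently large, then $C(C_{CF})\ge C^*-(\Gamma-2\sqrt{\Gamma C_{CF}}+c\Gamma^{3/2})^+$ for all $C_{CF}\ge0$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

\subsection{Converse}

\begin{theorem}\label{thm:converse}
If $C_{\min}$ is sufficiently large, then for all $C_{CF}\ge0$,
\be\label{converse}
\sqrt{C^*-C(C_{CF})+C_{CF}}+\sqrt{C_{CF}}\ \ge\ (1-c\Gamma^{1/25})\sqrt\Gamma .
\ee
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{converse} arises as a triangle inequality. The part of its signal that a relay discards is naturally correlated with the codeword. Whatever correlation remains is paid for in lost rate, and whatever correlation is removed is paid for by the CF. Both prices are quadratic. Two features of general codes make this hard to prove. Binning can scatter a relay's quantization cell over its whole signal space, and a structured codebook need not obey the Gaussian relation between correlation and information. Lemmas~\ref{lem:local} and~\ref{lem:price} address these two points.
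\end{remark}

\subsection{Example Networks}

\begin{example}
Let $N=2$, $C_1=\infty$, $C_2=C_0$, and $s_2=s_r$. This is the Gaussian version of the relay channel studied in~\cite{KEL}, and Cover's problem is the case $s_r=s_1$, $C_{CF}=0$. Here
\be
\Gamma=\frac{s_r}{2(1+s_1)}\,e^{-2C_0}.
\ee
Let $C_0^*(C_{CF})$ be the infimum of the link rates at which the capacity equals $C^*$. Capacity is non-decreasing in $C_0$, so \eqref{critical} shows that $C_0^*(C_{CF})$ is finite for every $C_{CF}>0$, and that
\be
C_0^*(C_{CF})=\frac12\log\frac{s_r}{8(1+s_1)C_{CF}}+O\big(C_{CF}^{1/25}\big)\quad\text{as }C_{CF}\to0 .
\ee
A CF that merely passed message bits to the decoder, on top of compress-forward, would need $C_{CF}\approx\Gamma$. Optimal cooperation thus saves asymptotically one bit per channel use on the relay link. For comparison, the bound of \cite[Prop.~2]{EGN}, which applies at $C_{CF}=0$, gives $C^*-C(0)\ge(s_1/A+o(1))\Gamma$.
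\end{example}

\begin{example}
Let $s_j=s_1$ and $C_j=C_0$ for all $j$. Since $\log(A/A_{S^c})$ is convex in $|S|$, the choice $\theta_j=A^{1/N}e^{-2C_0}$ is feasible. It is optimal by the AM--GM inequality and the constraint $S=[N]$. Hence, as $C_0\to\infty$,
\be
C_{CF}^*=(1+o(1))\,\frac{Ns_1}{8(1+Ns_1)^{1-1/N}}\,e^{-2C_0}.
\ee
In this network the CF reaches the decoder only through the finite links whose loss it removes.
\end{example}

\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

We use robust typicality~\cite{EK}, and omit terms in exponents that vanish with the typicality parameter. Infinite links may be replaced by sufficiently fast finite ones. Fix $R_j$ slightly above $I(V_j;Y_j)$.

\emph{Codebook generation:} Draw the words $x^n(m)$ i.i.d.\ from $p(x)$. For each $j$, $k\in[e^{nC_{CF}}]$, and $\ell\in[e^{nR_j}]$, draw $v_j^n(k,\ell)$ uniformly from the typical set of $V_j$, and give it a uniform bin index in $[e^{n(C_j-C_{CF})}]$. All draws are independent. Let $\ell_j(k)$ be the first index whose word is jointly typical with $y_j^n$.

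\emph{Coding:} The transmitter sends $x^n(M)$. The CF decodes $M$, and sends the first $k$ for which the $N$ selected words $v_j^n(k,\ell_j(k))$ exist and are jointly typical with $(x^n(M),y^n)$. Relay $j$ sends $k$ and the bin of its selected word. The decoder looks for the unique $m$ such that $x^n(m)$ is jointly typical with some $N$-tuple of words from these bins.

\emph{Error analysis:} By \eqref{ach1} the CF decodes reliably, so we may analyze the scheme in which it is given $M$. Fix a typical $(x^n(M),y^n)$. By \cite[Lemma~5]{KEL}, each selected word exists with probability tending to one, and is then uniform on the conditionally typical set of $V_j$ given $y_j^n$. The selections are independent over $j$ and $k$. Hence each $k$ succeeds, independently, with probability at least
\[
\exp\Big\{-n\Big[\sum_jH(V_j|Y_j)-H(V|X,Y)\Big]\Big\}.
\]
The bracket is the right-hand side of \eqref{ach2}, so with high probability some $k$ succeeds, and the true message passes the decoder's test.

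Consider a false message, and an index tuple that is wrong exactly on $S$. The false codeword is independent of everything else, so it is typical with the selected words in $S^c$ with probability at most $e^{-nI(X;V_{S^c})}$. Given the selections, the unselected words are independent. Each either has its original law or is conditioned on not being typical with $y_j^n$, an event of probability at least $1/2$ for large $n$. So for $j\in S$, the wrong word lies in the received bin and is typical with the false codeword with probability at most $2e^{-n(C_j-C_{CF}+I(V_j;X))}$. A union bound over the $\exp\{n(R+\sum_{j\in S}R_j)\}$ choices tends to zero by \eqref{ach3}.

\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

Write $\delta=C_{CF}$. By monotonicity we may assume $\delta\le\Gamma$. Let $\theta^*$ attain \eqref{Gamma}, and set
\[
\theta_j=(1+\sqrt\Gamma)\theta_j^*+\Gamma^2,\qquad \alpha_j=\sqrt{s_j\theta_j/A},\qquad \Gamma'=\tfrac12\sum_j\alpha_j^2,\qquad b_j=\alpha_j\sqrt{\delta/\Gamma'} .
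\]
Then $\theta_j=O(\Gamma)$, $\Gamma'=\Gamma+O(\Gamma^{3/2})$, $\sum_jb_j^2=2\delta$, and $\sum_j\alpha_jb_j=2\sqrt{\Gamma'\delta}$. Let $X,Q_1,\ldots,Q_N$ be independent standard Gaussians, independent of the channel noise, and define
\be
\zeta=\sqrt A\Big(X-\frac1A\sum_j\sqrt{s_j}\,Y_j\Big),\qquad V_j=Y_j+\sqrt{\theta_j}\,(Q_j+b_j\zeta).
\ee
The variable $\zeta$ is standard Gaussian and independent of $Y$.

Thm.~\ref{thm:ach} applies to these variables by the usual discretization~\cite{EK}. Approximate $X$ in mean square by a finitely supported variable of power below one, and then quantize each $Y_j$ and $V_j$ finely. Before quantization, each information term is a combination of entropies of linear functions of $X$ in independent nondegenerate Gaussian noise, so all terms converge. The rare codewords that violate the power constraint are replaced by zero.

For $\delta>0$, the right-hand side of \eqref{ach2} is $\frac12\sum_j\log(1+b_j^2)<\delta$. For $\delta=0$, condition \eqref{ach2} is not needed, because \eqref{ach3} is then the compress-forward bound of~\cite{SSSK}.

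The covariance matrices of $(X,V)$ and $(X,Y)$ differ by $O(\Gamma)$. Therefore $I(X;V_{S^c})=\frac12\log A_{S^c}+O(\Gamma)$, and
\[
I(V_j;Y_j)-I(V_j;X)=h(V_j|X)-h(V_j|Y_j)\le-\tfrac12\log\theta_j+O(\Gamma).
\]
For $S\ne\emptyset$, feasibility of $\theta^*$ now shows that the right-hand side of \eqref{ach3} is at least $C^*+\frac12\log(1+\sqrt\Gamma)-O(\Gamma)>C^*$. For $S=\emptyset$, note that
\[
X-\frac1A\sum_j\sqrt{s_j}\,V_j=\frac1{\sqrt A}\Big[\big(1-2\sqrt{\Gamma'\delta}\big)\zeta-\sum_j\alpha_jQ_j\Big].
\]
Hence
\[
I(X;V)\ge C^*-\tfrac12\log\Big[\big(1-2\sqrt{\Gamma'\delta}\big)^2+2\Gamma'\Big]\ge C^*-\Gamma+2\sqrt{\Gamma\delta}-O(\Gamma^{3/2}).
\]
Since $I(X;Y)=C^*$, the corollary follows.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

In this appendix we drop the superscript $n$, and \emph{all entropies and mutual informations are divided by $n$}. For random vectors in $\mathbb R^n$, let $\ip UV=\frac1n\E[U\cdot V]$ and $\|U\|^2=\ip UU$. A \emph{fresh} noise is a standard Gaussian vector independent of everything defined before it.

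Write $\delta=C_{CF}$ and $J=(J_1,\ldots,J_N)$. We may assume $\delta\le\Gamma$ and $C^*-C(\delta)\le\Gamma$, since \eqref{converse} is otherwise trivial. Let $G=C^*-C(\delta)+2\Gamma^2$. By Fano's inequality there is a code with
\be\label{fano}
H(X|J)\le\Gamma^2,\qquad I(X;Y)\ge I(X;J)\ge C^*-G,\qquad H(K)\le\delta .
\ee
Fix this code, and set
\be
\eta=\Gamma^{1/25},\qquad t=\eta^{22},\qquad \epsilon=\eta^5,\qquad\text{so that}\quad t\epsilon=\eta^2\Gamma .
\ee

\subsection{Preliminaries}

We use three known facts about a square-integrable vector $U$ and side information $F$. First, for a fresh $W$, the I-MMSE identity~\cite{GSV} states that
\be\label{immse}
I(U;\sqrt r\,U+W|F)=\frac12\int_0^r\big\|U-\E[U|\sqrt\tau\,U+W,F]\big\|^2d\tau .
\ee
Second, the Gaussian entropy bound $2h(U|F)\le\log2\pi+\|U-\E[U|F]\|^2$ gives
\be\label{mean}
\|\E[U|F]\|^2\le\|U\|^2+\log2\pi-2h(U|F).
\ee
For standard Gaussian $U$, the right-hand side equals $2I(U;F)$.

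Third, if $h(U|F)$ is finite, there is a standard Gaussian vector $Z$, independent of $F$ and a function of $(U,F)$, such that
\be\label{transport}
\ip ZU\ge e^{h(U|F)}/\sqrt{2\pi e}.
\ee
This is the transport inequality of \cite[Thm.~2.3]{BWO}, where such couplings were applied to Cover's problem. To obtain it, write $U_i=T_i(Z_i)$, with $T_i$ the increasing map that carries the standard Gaussian to the law of $U_i$ given $(U^{i-1},F)$. Conditionally on $(U^{i-1},F)$ we have $\E[Z_iT_i(Z_i)]\ge\E T_i'(Z_i)\ge\exp\E\log T_i'(Z_i)$, and $\E\log T_i'(Z_i)$ is the entropy of that law minus $\frac12\log2\pi e$. Jensen's inequality then gives \eqref{transport}.

A \emph{Gaussian observation} $\Omega$ is the output of a memoryless linear channel with input $X$ and possibly vector-valued Gaussian noise independent of $X$. Let $\rho$ be its SNR, and let $L(\Omega)$ be the linear estimate that would be optimal for a standard Gaussian input. It is well known that good codes have the MMSE of a Gaussian input below their decoding SNR (see, e.g.,~\cite{BS}). We need a version with side information.

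\begin{lemma}\label{lem:linear}
Let $\Omega$ be a Gaussian observation with $\rho<s$, and let $m=1/(1+\rho)$. For any $F$, both $m-\|X-L(\Omega)\|^2$ and $\|\E[X|\Omega,F]-L(\Omega)\|^2$ lie between $0$ and
\[
\frac{2A\,\big(G+I(X;F|\Omega)\big)}{s-\rho}.
\]
\end{lemma}

\begin{IEEEproof}
We have $X-L(\Omega)=m(X-\sqrt\rho\,W)$ for a standard Gaussian $W$ independent of $X$, so the first quantity is non-negative. The two quantities sum to $m-v$, where $v=\|X-\E[X|\Omega,F]\|^2$. Let $T$ be $\sqrt{s-\rho}\,X$ plus a fresh noise. The pair $(\Omega,T)$ has SNR $s$, so $I(X;\Omega,T)=I(X;Y)$. Therefore
\[
\tfrac12\log(1+(s-\rho)v)\ge I(X;T|\Omega,F)\ge I(X;Y)-I(X;\Omega,F)\ge\tfrac12\log(Am)-G-I(X;F|\Omega).
\]
Exponentiate, and use $e^{-x}\ge1-x$ and $Am=1+(s-\rho)m\le A$.
\end{IEEEproof}

\subsection{The Uncertainty Left by Each Relay}

Define $\theta_j$ by $h(Y_j|X,J_j,K)=\frac12\log(2\pi e\theta_j)$. The $Y_j$ are independent given $X$, and $J$ is a function of $(J_S,K,Y_{S^c})$. Thus, for nonempty $S$,
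\begin{align*}
-\frac12\sum_{j\in S}\log\theta_j&=\sum_{j\in S}I(Y_j;J_j,K|X)\le I(Y_S;J_S,K|X,Y_{S^c})\\
&=H(J_S,K|Y_{S^c})-I(X;J_S,K,Y_{S^c})+I(X;Y_{S^c})\\
&\le\sum_{j\in S}C_j+\delta-C^*+G+\tfrac12\log A_{S^c}.
\end{align*}
So $e^{2(G+\delta)}\theta$ is feasible, and
\be\label{cuts}
\frac1{2A}\sum_js_j\theta_j\ge e^{-2(G+\delta)}\,\Gamma .
\ee

Let $Y_j'=Y_j+\sqrt t\,W_j'$, with fresh noises $W'_j$. The next lemma shows that revealing this very accurate copy of $Y_j$ removes little of the uncertainty measured by $\theta_j$.

\begin{lemma}\label{lem:local}
For each $j$, $I(Y_j;Y_{-j},Y_j'|X,J_j,K)=O(\eta)$.
\end{lemma}

\begin{IEEEproof}
Let $P=\sqrt{s_j}\,L(Y_{-j})$ and $v_0=A/(A-s_j)$, so that $\|Y_j-P\|^2\le v_0$. With a fresh $W_0$, define
\[
B=P+\eta(Y_j-P)+\sqrt{\eta(1-\eta)v_0}\,W_0,\qquad F=(J_j,K,B).
\]
Then $\|B-P\|^2\le\eta v_0$ and $\|Y_j-B\|^2\le(1-\eta)v_0$. The first bound gives
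\be\label{bridge}
I(Y_j;B|Y_{-j})\le-\tfrac12\log(1-\eta),
\ee
and the same holds with additional conditioning on $(X,J_j,K)$. The second gives $h(Y_j|K,B)\le\frac12\log(2\pi e(1-\eta)v_0)$. On the other hand,
\[
h(Y_j|Y_{-j})=\tfrac12\log2\pi e+I(X;Y)-I(X;Y_{-j})\ge\tfrac12\log(2\pi ev_0)-G,
\]
so by \eqref{bridge}, $h(Y_j|Y_{-j},K,B)\ge\frac12\log(2\pi e(1-\eta)v_0)-G-\delta$. Hence $I(Y_j;Y_{-j}|K,B)\le G+\delta$. Since $J_j$ is a function of $(Y_j,K)$ and $J$ is a function of $(F,Y_{-j})$,
\be\label{crudeg}
I(Y_j;X|F)\le I(Y_j;Y_{-j}|K,B)+H(X|J)=O(\Gamma).
\ee

The pair $(Y_j,B)$ is a Gaussian observation, equivalent to $(Y_j,\,P+\sqrt{\eta v_0/(1-\eta)}\,W_0)$. Because $s-s_j>0$, its SNR is $s-\Theta(\eta)$. For a standard Gaussian input, $Y_j-B$ is uncorrelated with $B$, has variance $(1-\eta)v_0$, and has covariance $(1-\eta)\sqrt{s_j}/(A-s_j)$ with $X$. It follows that $L:=L(Y_j,B)$ equals $(\sqrt{s_j}/A)Y_j$ plus a multiple of $B$.

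Let $Z$ be any standard Gaussian vector that is independent of $F$ and is generated from $(Y_j,F)$ using independent randomness. Then $\ip ZB=0$, so
\begin{align*}
\frac{\sqrt{s_j}}A\ip Z{Y_j}&=\ip ZX-\ip Z{X-L}\\
&\le\sqrt{2I(Y_j;X|F)}+\big\|\E[X|Y_j,B,K]-L\big\|=O\big(\sqrt{\Gamma/\eta}\big).
\end{align*}
The inequality uses \eqref{mean} and $I(Z;X)\le I(Z;X|F)\le I(Y_j;X|F)$. The last step uses \eqref{crudeg} and Lemma~\ref{lem:linear}.

We convert this bound on Gaussian correlation into a bound on MMSE; related estimates appear in~\cite{width}. For $\tau>0$, let $T$ be $\sqrt\tau\,Y_j$ plus a fresh noise. Draw $Y_j^*$ independently from the law of $Y_j$ given $(T,F)$, and put $Z=T-\sqrt\tau\,Y_j^*$. The triples $(Y_j^*,T,F)$ and $(Y_j,T,F)$ have the same law, so $Z$ is of the kind just considered. Moreover,
\[
\ip Z{Y_j}=\sqrt\tau\,\big\|Y_j-\E[Y_j|T,F]\big\|^2 .
\]
By \eqref{immse},
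\be\label{fine}
I(Y_j;Y_j'|F)\le O\big(\sqrt{\Gamma/\eta}\big)\int_0^{1/t}\frac{d\tau}{\sqrt\tau}=O\big(\sqrt{\Gamma/(\eta t)}\big)=O(\eta).
\ee

Finally, the quantity in the lemma is at most
\[
I(Y_j;Y_{-j}|X,J_j,K)+I(Y_j;B|X,J_j,K,Y_{-j})+I(Y_j;Y_j'|X,F,Y_{-j}).
\]
The first term is at most $I(Y_j;Y_{-j}|X,K)\le\delta$. The second is $O(\eta)$ by the conditional form of \eqref{bridge}. The third is at most \eqref{fine}, because $W_j'$ is independent of $(X,Y,F)$.
\end{IEEEproof}

\subsection{Two Information Budgets}

With fresh noises, let
\[
Y_j''=Y_j'+\sqrt\epsilon\,W_j'',\qquad \Omega_j=(Y_j',Y_{-j}''),\qquad F_j=(J_j,K,\Omega_j),\qquad \tilde X_j=X-L(\Omega_j).
\]
The observation $\Omega_j$ has SNR $\rho_j=s_j/(1+t)+(s-s_j)/(1+t+\epsilon)$. Thus $s-\rho_j=\Theta(\epsilon)$, and $m_j=1/(1+\rho_j)$ satisfies $1/A\le m_j\le1/A+O(\epsilon)$. By Lemma~\ref{lem:linear},
\be\label{Xtilde}
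m_j-O(\Gamma/\epsilon)\le\|\tilde X_j\|^2\le m_j .
\ee
Put $t'=t/(1+t)$ and $a_j=\sqrt{t's_j}$. Given $(X,Y',Y'')$, the $Y_j$ are independent Gaussian vectors with means $(Y_j'+t\sqrt{s_j}X)/(1+t)$ and covariance $t'I$. Therefore
\be\label{U}
U_j:=\frac1{\sqrt{t'}}\bigg(Y_j-\frac{Y_j'+t\sqrt{s_j}\,L(\Omega_j)}{1+t}\bigg)=a_j\tilde X_j+W_j^\circ,
\ee
where the $W_j^\circ$ are independent standard Gaussian vectors, jointly independent of $(X,Y',Y'')$. In particular, $\|U_j\|^2\le1+a_j^2m_j$. Define
\be
g_j=I(X;Y_j|F_j),\qquad \delta_j=I(K;Y_j|X,\Omega_j).
\ee

\begin{lemma}\label{lem:budget}
$\sum_j\delta_j\le\delta$ and $\sum_jg_j\le G+\delta+O(\eta^2\Gamma)$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda=(K,Y',Y'')$. By \eqref{U}, $\delta_j=I(K,X,\Omega_j;W_j^\circ)\le I(X,\Lambda;W_j^\circ)$. By independence, these terms sum to at most $I(X,\Lambda;W^\circ)\le H(K)\le\delta$.

For the second claim, $h(Y_j|F_j)=h(Y_j|K,\Omega_j)-H(J_j|K,\Omega_j)$, while by \eqref{fano},
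\[
\sum_jh(Y_j|X,F_j)\ge h(Y|X,J,\Lambda)\ge h(Y|\Lambda)-H(J|\Lambda)-\Gamma^2 .
\]
Since $H(J|\Lambda)\le\sum_jH(J_j|K,\Omega_j)$, we obtain
\[
\sum_jg_j\le\sum_jh(Y_j|K,\Omega_j)-h(Y|\Lambda)+\Gamma^2 .
\]
By \eqref{U}, $h(Y_j|K,\Omega_j)\le\frac12\log(2\pi et')+\frac12t's_jm_j$. Also $I(X;Y')\le\frac12\log(A-t's)\le C^*-t's/(2A)$, so
\begin{align*}
h(Y|\Lambda)\ge h(Y|Y')-\delta&=\frac N2\log(2\pi et')+I(X;Y)-I(X;Y')-\delta\\
&\ge\frac N2\log(2\pi et')+\frac{t's}{2A}-G-\delta .
\end{align*}
The claim follows, because $\frac12t'\sum_js_j(m_j-1/A)=O(t\epsilon)$.
\end{IEEEproof}

\subsection{The Price of Decorrelation}

\begin{lemma}\label{lem:price}
Let $Z$ be a standard Gaussian vector that is independent of $F_j$ and is a function of $(Y_j,F_j)$. Then
\be\label{price}
\delta_j\ge\frac1{2m_j}\Big(m_j\sqrt{s_j}\,\ip Z{Y_j}-\ip Z{\tilde X_j}\Big)^2-O(\eta^2\Gamma).
\ee
\end{lemma}

\begin{IEEEproof}
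Drop the index $j$ from $a,m,U,\tilde X,\Omega,\rho$. Let $\Phi=(K,\Omega)$ and $\iota=I(X;U|\Phi)$. Then $Z$ is a function of $(U,\Phi)$ and is independent of $\Phi$. From \eqref{U},
\be\label{hU}
h(U|X,\Phi)=\tfrac12\log2\pi e-\delta_j,\qquad h(U|\Phi)\le\tfrac12\log2\pi e+\tfrac12a^2m,
\ee
and hence
\be\label{iota}
\iota\le\delta_j+\tfrac12a^2m=O(t).
\ee
Note that $a\ip ZU=\sqrt{s_j}\ip Z{Y_j}$. By \eqref{mean} and \eqref{Xtilde},
\be\label{ZX}
|\ip Z{\tilde X}|\le\|\E[Z|X,F_j]\|\,\|\tilde X\|\le\sqrt{2mg_j}.
\ee
Define
\[
\lambda=\ip Z{\tilde X}/m-a\ip ZU,\qquad \xi=aU+\lambda Z .
\]
Since $g_j=O(\Gamma)$ by Lemma~\ref{lem:budget}, both $|\lambda|$ and $\|\xi\|$ are $O(\sqrt t)$. We will show that
\be\label{key}
\iota\ge\ip\xi{\tilde X}-\tfrac12m\|\xi\|^2-O(t\epsilon).
\ee
This would be the usual variational bound if $\tilde X$ were Gaussian and independent of $\Phi$. To prove it for a codeword, we add $\xi$ to a weak noisy observation of $\tilde X$.

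\emph{The weak observation:} Let $u=(s-\rho)/2=\Theta(\epsilon)$. For $\tau\in[0,1]$ and a fresh $W$, put
\[
\mu=\sqrt u\,\tilde X+\xi/\sqrt u,\qquad \Psi_\tau=\sqrt\tau\,\mu+W,\qquad T_\tau=\sqrt{\tau u}\,X+W .
\]
Then $\Psi_\tau$ is a function of $(T_\tau,U,\Phi)$. Given $(X,\Phi)$, it is a known shift of $\sqrt{\tau/u}\,\xi+W$. Therefore
\be\label{upper}
I(U;\Psi_\tau|\Phi)\le\iota+I(U;\Psi_\tau|X,\Phi)\le\iota+\frac{\|\xi\|^2}{2u}=O(t/\epsilon).
\ee
Applying \eqref{immse} to both terms of $I(\mu;\Psi_1|\Phi)-I(\mu;\Psi_1|U,\Phi)$ gives
\be\label{D}
I(U;\Psi_1|\Phi)=\frac12\int_0^1\|D_\tau\|^2d\tau,\qquad D_\tau=\E[\mu|\Psi_\tau,U,\Phi]-\E[\mu|\Psi_\tau,\Phi].
\ee

\emph{Two small conditional means:} By \eqref{mean}, \eqref{hU}, and \eqref{upper}, both $\|\E[Z|\Psi_\tau,\Phi]\|^2$ and $\|\E[U|\Psi_\tau,\Phi]\|^2$ are $O(t/\epsilon)$. For the latter we use $h(U|\Phi)\ge h(U|X,\Phi)$. Thus $\hat\xi=\E[\xi|\Psi_\tau,\Phi]$ satisfies
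\be\label{small1}
\|\hat\xi\|=O(t/\sqrt\epsilon).
\ee
Next let $\beta=1/(1+\tau um)$, and consider the linear estimation error
\[
e_\tau=X-L(\Omega,T_\tau)=\beta\big(\tilde X-\sqrt{\tau u}\,mW\big).
\]
The pair $(\Omega,T_\tau)$ has SNR at most $s-u$, and $I(X;K,U|\Omega,T_\tau)\le\delta+\frac12\log\|U\|^2=O(t)$. Lemma~\ref{lem:linear} gives
\be\label{small2}
\|\E[e_\tau|T_\tau,U,\Phi]\|=O\big(\sqrt{t/\epsilon}\big).
\ee

\emph{A lower bound on $D_\tau$:} With $\kappa=\sqrt\tau\,um\beta$, we have
\[
\mu-\kappa\Psi_\tau=\beta\mu-\kappa W=\beta\xi/\sqrt u+\sqrt u\,e_\tau .
\]
The vector $\xi$ is a function of $(U,\Phi)$ and is independent of $W$, and $\xi-\hat\xi$ is orthogonal to $\Psi_\tau$. Hence
\[
\ip\xi{D_\tau}=\ip{\xi-\hat\xi}{\mu-\kappa\Psi_\tau}=\beta\ip\xi\mu-\frac\beta{\sqrt u}\|\hat\xi\|^2-\sqrt u\,\ip{\hat\xi}{e_\tau}.
\]
As $\hat\xi$ is a function of $(T_\tau,U,\Phi)$, estimates \eqref{small1} and \eqref{small2} yield
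\[
\frac{\ip\xi{D_\tau}}{\sqrt u}\ge\beta\Big(\ip\xi{\tilde X}+\frac{\|\xi\|^2}u\Big)-O\Big(\frac{t^2}{\epsilon^2}+\frac{t^{3/2}}\epsilon\Big).
\]
The error is $O(\eta^{34}+\eta^{28})$, which is $O(t\epsilon)$. Expanding $\|D_\tau-\beta\xi/\sqrt u\|^2\ge0$, we conclude that
\[
\|D_\tau\|^2\ge\beta^2\Big(2\ip\xi{\tilde X}+\frac{\|\xi\|^2}u\Big)-O(t\epsilon),
\]
uniformly in $\tau$. Now $\int_0^1\beta^2d\tau=1/(1+um)$, so \eqref{upper} and \eqref{D} give
\[
(1+um)\Big(\iota+\frac{\|\xi\|^2}{2u}\Big)\ge\ip\xi{\tilde X}+\frac{\|\xi\|^2}{2u}-O(t\epsilon).
\]
Since $um\iota=O(t\epsilon)$ by \eqref{iota}, this proves \eqref{key}.

\emph{Evaluation:} By \eqref{Xtilde} and \eqref{U},
\begin{align*}
\ip\xi{\tilde X}&=a^2m+\lambda\ip Z{\tilde X}+O(t\Gamma/\epsilon),\\
\|\xi\|^2&=a^2+2a\lambda\ip ZU+\lambda^2+O(t^2).
\end{align*}
Both errors are $O(t\epsilon)$. Substituting in \eqref{key}, and using the definition of $\lambda$, gives $\iota\ge\frac12a^2m+\frac12m\lambda^2-O(t\epsilon)$. By \eqref{iota}, $\delta_j\ge\frac12m\lambda^2-O(t\epsilon)$, which is \eqref{price}.
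\end{IEEEproof}

\subsection{Completing the Proof}

The signals $Y''_{-j}$ are obtained from $Y_{-j}$ by adding independent noise. Lemma~\ref{lem:local} therefore gives
\[
h(Y_j|F_j)\ge h(Y_j|X,J_j,K,Y_{-j},Y_j')\ge\tfrac12\log(2\pi e\theta_j)-O(\eta).
\]
Apply \eqref{transport} to $(Y_j,F_j)$. It provides a vector $Z$ that meets the hypotheses of Lemma~\ref{lem:price} and has $\ip Z{Y_j}\ge(1-O(\eta))\sqrt{\theta_j}$. By \eqref{price} and \eqref{ZX},
\[
m_j\sqrt{s_j}\,\ip Z{Y_j}\le\sqrt{2m_j}\,\big(\sqrt{g_j}+\sqrt{\delta_j}\big)+O(\eta\sqrt\Gamma).
\]
Since $m_j\ge1/A$, it follows that for every $j$,
\be
(1-O(\eta))\sqrt{\frac{s_j\theta_j}{2A}}\le\sqrt{g_j}+\sqrt{\delta_j}+O(\eta\sqrt\Gamma).
\ee
Take Euclidean norms over $j$. The triangle inequality, \eqref{cuts}, and Lemma~\ref{lem:budget} give
\[
(1-O(\eta))\sqrt\Gamma\le\sqrt{G+\delta}+\sqrt\delta .
\]
Recalling that $G=C^*-C(\delta)+2\Gamma^2$ and $\eta=\Gamma^{1/25}$, we obtain \eqref{converse}.

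\end{document}
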